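\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{frontmatter}

\title{A convexity proof of the Fan--Grama--Liu large deviation inequality for supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\alpha\in(0,1)$ and let $S_k=X_1+\dots+X_k$ be a sum of supermartingale differences with $\sup_i E\exp\{|X_i|^{2\alpha/(1-\alpha)}\}<\infty$. Fan, Grama and Liu bounded $P(\max_{1\le k\le n}S_k\ge nx)$, for $x>0$, by an explicit multiple of $\exp\{-(x/4)^{2\alpha}n^\alpha\}$. We derive their bound, with a smaller prefactor, by summing one elementary inequality for a convex function along the path of $S_k-kx/2$. No truncation is needed, and no inequality of Azuma--Hoeffding, Doob or Burkholder is invoked. Their lower bound, which shows that the power $\alpha$ is optimal, is obtained from the central limit theorem.
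\end{abstract}

\begin{keyword}
Large deviations \sep supermartingales \sep sub-exponential distributions \sep pathwise inequalities
\MSC 60F10 \sep 60G42 \sep 60E15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $(X_i,\mathcal F_i)_{i\ge1}$ be supermartingale differences, so that $X_i$ is integrable and $\mathcal F_i$-measurable and $E(X_i|\mathcal F_{i-1})\le0$. Write $S_0=0$ and $S_k=\sum_{i=1}^kX_i$. For martingales with $\sup_iEe^{|X_i|}<\infty$, Lesigne and Voln\'y \cite{LV01} obtained a bound of order $\exp\{-Cn^{1/3}\}$ for $P(S_n\ge n)$. Fan, Grama and Liu \cite[Theorem 2.1]{FGL12} replaced $1/3$ by any $\alpha\in(0,1)$, for supermartingales such that
\begin{equation}\label{hyp}
\sup_i E\exp\big\{|X_i|^{\frac{2\alpha}{1-\alpha}}\big\}\le C_1<\infty,
\end{equation}
and showed that (\ref{hyp}) allows no larger power.

Their proof, which develops that of \cite{LV01}, truncates the differences and recentres both parts. The bounded part is treated by the maximal Azuma--Hoeffding inequality. The other part is treated by the $L^2$ maximal inequality and estimates of tail integrals, and the two bounds are then balanced. The same scheme is followed in the extensions by Li \cite{Li18}, by Fan and Giraudo \cite{FG19} and by Jiao, Luo and Zhou \cite{JLZ26}.

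A second standard way to reach such rates is to control the growth of the moments of $S_n$; see Wu and Wu \cite{WW16} or Alves, Matias and Melbourne \cite[Section 3.1]{AMM26}. The work is then done by a moment inequality with a constant of the right order, such as Rio's inequality \cite[Theorem 2.1]{R09} for martingales,
\begin{equation}\label{rio}
\|S_n\|_q^2\le(q-1)\sum_{i=1}^n\|X_i\|_q^2,\qquad q\ge2,
\end{equation}
which rests on the smoothness of the $L^q$ norm.

In this note we prove the theorem of Fan, Grama and Liu from an inequality between real numbers, which follows from the fact that a convex function lies above its tangents. We spend half of the level $nx$ on a negative drift and follow a power of the positive part of $S_k-kx/2$. At each step the drift absorbs the second order term, up to an error that depends on the current difference alone. The errors simply add up, so the unconditional hypothesis (\ref{hyp}) can be used directly.

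From the moment method we borrow the usual choice of a power depending on $n$ and $x$. Powers are classical test functions for processes with negative drift; see Meyn and Tweedie \cite{MT93}. Deducing martingale inequalities from deterministic ones is also a well-known idea; see Burkholder \cite{B84} and Acciaio et al.\ \cite{A13}. What we add is the particular one-step inequality of Lemma \ref{lem}, and the observation that it yields the bound of \cite{FGL12} with its explicit constants.

Section \ref{sec2} contains the statement and Section \ref{sec3} the proof, which uses none of the results cited above.

\section{Main Result}\label{sec2}

Assertions (\ref{fgl})--(\ref{low}) below make up Theorem 2.1 of \cite{FGL12}. Inequality (\ref{main}) is the slightly sharper form given by our proof.

\begin{theorem}\label{th}
Fix $\alpha\in(0,1)$, and let $(X_i,\mathcal F_i)_{i\ge1}$ be supermartingale differences for which (\ref{hyp}) holds. For $n\ge1$ and $x>0$, put
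\[
L=\Big(\frac x4\Big)^{2\alpha}n^\alpha,\qquad \kappa=\frac{1-\alpha}{\alpha}.
\]
Then
\begin{equation}\label{main}
P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\le C_1\max\Big\{\frac2L,\ \frac{22\,\kappa^\kappa}{nx^2}\Big\}\,e^{-L}.
\end{equation}
Consequently,
\begin{equation}\label{fgl}
P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\le C(\alpha,x)\exp\Big\{-\Big(\frac x4\Big)^{2\alpha}n^\alpha\Big\},
\end{equation}
where
\[
C(\alpha,x)=2+35C_1\bigg(\frac1{x^{2\alpha}16^{1-\alpha}}+\frac1{x^2}\Big(\frac{3(1-\alpha)}{2\alpha}\Big)^{\frac{1-\alpha}\alpha}\bigg),
\]
and
\begin{equation}\label{one}
P\Big(\max_{1\le k\le n}S_k\ge n\Big)\le C(\alpha,1)\exp\Big\{-\frac{n^\alpha}{16}\Big\}.
\end{equation}
The power $\alpha$ cannot be increased: there are stationary martingale differences $(\widehat X_i,\widehat{\mathcal F}_i)_{i\ge1}$ with $E\exp\{|\widehat X_1|^{\frac{2\alpha}{1-\alpha}}\}<\infty$ whose partial sums satisfy, for all sufficiently large $n$,
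\begin{equation}\label{low}
P\Big(\max_{1\le k\le n}\widehat S_k\ge n\Big)\ge\exp\{-3n^\alpha\}.
\end{equation}
\end{theorem}

Unlike $C(\alpha,x)$, the prefactor in (\ref{main}) tends to $0$ as $nx^2\to\infty$. The case $\alpha=1/3$ gives the rate of Lesigne and Voln\'y.

\section{Proof of Theorem \ref{th}}\label{sec3}

The upper bounds come from the following lemma. We write $s^+=\max\{s,0\}$ and use the convention $0^0=1$.

\begin{lemma}\label{lem}
Let $r\ge1$, $c>0$ and $f(s)=(s^+)^{r+1}/(r+1)$. For all real $a$ and $y$,
\[
f(a+y)-f(a+c)\le yf'(a)+(r/c)^{r-1}|y|^{2r}.
\]
\end{lemma}

\noindent\emph{Proof.} Put $b=a+y$ and $m=\max\{a,b,0\}$. By convexity, $f(u)-f(v)\le(u-v)f'(u)$ for all $u,v$. Comparing $b$ with $a+c$, first directly and then by way of $a$, we get
\[
f(b)-f(a+c)\le yf'(b)-cf'(b),\qquad f(b)-f(a+c)\le yf'(b)-cf'(a).
\]
We keep the smaller bound, which is $yf'(b)-cm^r$. On $(-\infty,m]$, the function $f'(s)=(s^+)^r$ is Lipschitz with constant $rm^{r-1}$. Hence
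\[
f(b)-f(a+c)\le yf'(a)+\big(rm^{r-1}y^2-cm^r\big).
\]
As a function of $m\ge0$, the last bracket is largest at $m=(r-1)y^2/c$, where it equals $((r-1)/c)^{r-1}|y|^{2r}$. \hfill$\Box$

\medskip

We now prove (\ref{main}). Let $A=\{\max_{1\le k\le n}S_k\ge nx\}$. Let $\tau$ be the first $k\le n$ with $S_k\ge nx$, and set $\tau=n$ if there is none. Fix $r\ge1$, and put $c=x/2$ and $Z_k=S_k-kc$. Lemma \ref{lem}, with $a=Z_{k-1}-c$ and $y=X_k$, reads
\[
f(Z_k)-f(Z_{k-1})\le f'(Z_{k-1}-c)X_k+(r/c)^{r-1}|X_k|^{2r}.
\]
Sum over $1\le k\le\tau$ and take expectations; by (\ref{hyp}), all moments are finite. The factor $\mathbf 1_{\{k\le\tau\}}f'(Z_{k-1}-c)$ is nonnegative and $\mathcal F_{k-1}$-measurable, so its product with $X_k$ has nonpositive mean. Since $f\ge0$, $f(Z_0)=0$ and $Z_\tau\ge nc$ on $A$, we find
\[
\frac{(nc)^{r+1}}{r+1}\,P(A)\le Ef(Z_\tau)\le n\,(r/c)^{r-1}\max_{1\le k\le n}E|X_k|^{2r}.
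\]
As $r+1\le2r$, this gives\footnote{Inequality (\ref{poly}) is not new in itself: it also follows, with a better constant, from (\ref{rio}), the Doob decomposition and Doob's maximal inequality. The argument above replaces these three tools.}
\begin{equation}\label{poly}
P(A)\le2\Big(\frac{4r}{nx^2}\Big)^r\max_{1\le k\le n}E|X_k|^{2r}.
\end{equation}
For $t\ge0$ and $s>0$ we have $t^s\le(s/e)^se^t$. Taking $t=|X_k|^{2/\kappa}$ and $s=\kappa r$, we deduce from (\ref{hyp}) and (\ref{poly}) that, for every $r\ge1$,
\begin{equation}\label{all}
P(A)\le2C_1\Big(\frac{4r}{nx^2}\Big)^r\Big(\frac{\kappa r}{e}\Big)^{\kappa r}.
\end{equation}

Choose $r=\max\{1,\alpha L\}$. If $\alpha L<1$, then $r=1$ and $\kappa=1/\alpha-1>L-1$, so (\ref{all}) yields
\[
P(A)\le\frac{8C_1\kappa^\kappa}{nx^2}\,e^{1-L}\le\frac{22\,C_1\kappa^\kappa}{nx^2}\,e^{-L}.
\]
If $\alpha L\ge1$, then $r=\alpha L$, $\kappa r=L-r\le L$ and $(nx^2)^r=16^rL^L$, so (\ref{all}) yields
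\[
P(A)\le2C_1\frac{(4\alpha L)^r}{16^rL^L}\Big(\frac Le\Big)^{L-r}
=2C_1\alpha^r\Big(\frac e4\Big)^re^{-L}\le\frac{2C_1\alpha}{r}\,e^{-L}=\frac{2C_1}{L}\,e^{-L}.
\]
Here we used $\alpha^r\le\alpha$ and $r\le e^{r/e}\le(4/e)^r$, the last step because $1+1/e<\log4$. This proves (\ref{main}).

Inequality (\ref{fgl}) follows, since
\[
\frac2L=\frac{32}{n^\alpha x^{2\alpha}16^{1-\alpha}}\le\frac{35}{x^{2\alpha}16^{1-\alpha}}
\qquad\text{and}\qquad
\frac{22\,\kappa^\kappa}{nx^2}\le\frac{35}{x^2}\Big(\frac{3\kappa}2\Big)^\kappa.
\]
Taking $x=1$ and noting that $16^{-\alpha}\ge1/16$, we get (\ref{one}).

\medskip

It remains to prove (\ref{low}). As in \cite{FGL12}, we multiply a simple random walk by one independent random factor, and as in Ostrovsky and Sirota \cite[Section 3]{OS12}, we give this factor a Weibull tail. Both papers then appeal to moderate deviation estimates. The standard device of cutting the walk into blocks lets us use the central limit theorem instead.

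Let $Y\ge0$ satisfy $P(Y\ge t)=\exp\{-1.1\,t^{2/\kappa}\}$ for $t\ge0$. Let $(\xi_i)_{i\ge1}$ be independent symmetric signs, independent of $Y$. The variables $\widehat X_i=Y\xi_i$ are stationary martingale differences for $\widehat{\mathcal F}_i=\sigma(Y,\xi_1,\dots,\xi_i)$. Since $Y^{2/\kappa}$ is exponential with rate $1.1$, we have $E\exp\{|\widehat X_1|^{\frac{2\alpha}{1-\alpha}}\}=11$.

Put $N=\lfloor n^\alpha\rfloor$ and $\ell=\lfloor n^{1-\alpha}\rfloor$, and split the first $N\ell\le n$ signs into $N$ blocks of length $\ell$. As $n\to\infty$, the probability that a given block has sum at least $\sqrt\ell$ tends to
\[
\frac1{\sqrt{2\pi}}\int_1^\infty e^{-t^2/2}\,dt>0.158>e^{-1.85}.
\]
If every block has sum at least $\sqrt\ell$ and $Y\ge t_n:=n/(N\sqrt\ell)$, then $\widehat S_{N\ell}\ge n$. Moreover $t_n\sim n^{(1-\alpha)/2}$, so that $t_n^{2/\kappa}\sim n^\alpha$. By independence, for all sufficiently large $n$,
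\[
P\Big(\max_{1\le k\le n}\widehat S_k\ge n\Big)\ge\exp\big\{-1.85N-1.1\,t_n^{2/\kappa}\big\}=\exp\{-(2.95+o(1))n^\alpha\}.
\]
This gives (\ref{low}), and Theorem \ref{th} is proved. \hfill$\Box$

\end{document}
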